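# The Worst-Case Price of Delayed Composite Anonymous Feedback in Structured Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Under stochastic delayed composite anonymous feedback (SDCAF), an adversary spreads each random reward over $d$ time steps, and the player sees only the total arriving at each step. For $K$ unrelated arms this is known to cost an additive term in the regret. We determine, up to logarithmic factors, how much it can cost for an arbitrary class of mean reward functions.

Every bandit algorithm that makes $n$ pulls can be simulated under SDCAF in $\tilde O\big(n(d+\min\{H,\sqrt d\,n^{1/4}\})\big)$ steps, where $H$ is the metric entropy of the class. We prove a lower bound that matches in all three parameters. For fixed $d\ge2$ and unrestricted classes, the price is exactly $\Theta(n^{5/4})$ steps. In terms of regret, every class with $\tilde O(\sqrt T)$ regret without delay has $\tilde O(T^{3/5})$ regret under SDCAF, and a one-step delay can force this rate. For parametric classes the regret exponent never changes.

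## 1 Introduction

Most applications of multi-armed bandits have too many actions to try one by one. Learning is possible because the mean rewards are related: they may be linear, smooth or concave in the action, or belong to some other known class. Algorithms for these problems usually assume that each reward is seen at once.

Garg and Akash [1] introduced SDCAF to describe rewards that are random in total but arrive in unlabelled pieces, such as the overlapping effects of successive treatments. For $K$ unrelated arms they obtained regret $O(\sqrt{KT\log K}+Kd\log T)$, which suggests that anonymity is cheap when rewards are stochastic. We ask whether this holds in general. If a stochastic bandit problem can be solved with immediate feedback, how much harder can SDCAF make it?

The first algorithm of [1] suggests a general method: replace each pull of a standard algorithm by a phase of $k$ pulls, and report the average. The report has bias up to $d/k$. An arbitrary algorithm making $n$ pulls tolerates a bias of only about $n^{-1/2}$. This method therefore takes about $dn^{3/2}$ steps and turns $\sqrt T$ regret into $d^{1/3}T^{2/3}$.

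We give two better reductions and prove that together they are optimal. The table shows the worst case over classes of metric entropy at most $H\in[C\log T,\infty]$, with $\log n$ in place of $\log T$ in the first row. It holds for every $d\ge 2$ (with $d\le T/2$ in the second row), up to logarithmic factors.

| Without delay | Under SDCAF (upper and lower bound) |
|---|---|
| A task takes $n$ pulls | $n\,\big(d+\min\{H,\ \sqrt d\,n^{1/4}\}\big)$ steps |
| Regret $T^\alpha$, with $\tfrac12\le\alpha<1$ | Regret $T^\alpha\big(d+\min\{H,\ d^{2/5}T^{1/5}\}\big)^{1-\alpha}$ |

For fixed $d$, anonymity can thus raise the regret exponent from $\alpha$ to $(1+4\alpha)/5$, and no further. It can raise the exponent only for classes whose entropy grows polynomially. The lower bounds apply to all players, including those designed for the particular class.

### 1.1 Related Work

Joulani et al. [2] gave black-box reductions for delayed feedback that is not anonymous. Pike-Burke et al. [3] introduced aggregated anonymous feedback with random delays. Wang et al. [4] handled unknown delays when the vector of reward components is i.i.d. The stochastic results in [1, 3, 4] concern unrelated arms.

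Cesa-Bianchi et al. [5] gave a reduction for stable adversarial algorithms when the spreading is oblivious. For adaptive spreading, the closest result is the wrapper of Wan et al. [6]. It needs a base algorithm for adversarial rewards and converts $\sqrt T$ into $T^{2/3}$, which is optimal for such rewards. Pedramfar and Aggarwal [7] obtained $\tilde O(T^{2/3})$ approximate regret for stochastic combinatorial problems, in models that include ours. We know of no earlier tight reduction for general stochastic classes, and no earlier stochastic class whose regret exponent changes under a bounded delay.

We borrow several ideas.

- Stopping a comparison with a uniform threshold as soon as it is decided is used in exact and approximate simulation [8, 9].
- Algorithm 1 uses a multilevel telescoping sum [10], and Algorithm 2 uses the halving argument [11].
- The task of finding a string weakly correlated with a hidden one is due to Gavinsky et al. [12]. Ben-David and Blais [13] turned it into an addressing problem. Both papers concern query complexity.
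- Carrying a backlog forward to conceal a small gap appears in [6].

## 2 Problem Definition

Let $A$ be a set of arms and $\mathcal F$ a known class of functions $f:A\to[1/4,3/4]$. An instance consists of an unknown $f\in\mathcal F$ and distributions $\nu_a$ on $[0,1]$ with means $f(a)$.

At step $t=1,2,\dots$ the player chooses $a_t$, and a fresh reward $R_t\sim\nu_{a_t}$ is drawn. The adversary splits it into nonnegative components $R_t^{(0)},\dots,R_t^{(d-1)}$. The player observes
$$X_t=\sum_{v=0}^{d-1}R_{t-v}^{(v)},$$
where terms with a nonpositive time index are zero.

The adversary knows the instance, the player's algorithm, and all actions and rewards up to step $t$. It does not see the player's private random numbers. This is the arbitrary spreading of [1], with adaptivity made explicit as in [7]. The player knows $d$, and $d=1$ is the ordinary bandit problem.

The undelivered reward always lies in $[0,d-1]$. Hence every interval $\mathcal I$ of steps satisfies
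$$\Big|\sum_{t\in \mathcal I}(X_t-R_t)\Big|\le d.\tag{1}$$
Our upper bounds use no other property of the splitting. For means in $[0,1]$, one can replace $X_t$ by $1/4+X_t/2$ and apply them to the rescaled class.

The minimax regret is
$$\mathcal R_d(T)=\inf_{\text{player}}\ \sup_{\text{instance, adversary}}\ \mathbb E\sum_{t=1}^T\big(\sup_a f(a)-f(a_t)\big).$$
In regret statements we assume $d\le T/2$. A *task* assigns a set of acceptable answers to each $f$, as in best arm identification. Success probabilities are worst case over instances and adversaries.

Let $H(n)\le\log|\mathcal F|$ be the logarithm of the size of a smallest $1/n$-cover of $\mathcal F$ in the supremum norm. Logarithms are natural unless a base is shown. The symbols $c,C,n_0$ denote positive absolute constants that may change from line to line.

## 3 Algorithms

Both algorithms are wrappers around an arbitrary base algorithm that makes $n$ pulls. In phase $s$ the base algorithm requests an arm $a_s$. The wrapper pulls only this arm, for a random number of steps, and returns a bit $Y_s$ as its reward.

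Algorithm 1 compares a uniform number $U$ with a nearly unbiased estimate of $f(a_s)$. The estimate is defined from about $d/\delta$ pulls, where $\delta$ is the permitted bias. Usually a much cruder estimate already decides the comparison, and the phase ends early. Clipping the successive corrections ensures that stopping early never changes the answer. We write $\operatorname{clip}_w$ for projection onto $[-w,w]$.

> **Algorithm 1: Lazy comparison** (one phase, arm $a$)
>
> **Input:** $\delta\in(0,1/8]$.
>
> **Initialization:** Let $J$ be the least positive integer with $J2^J\ge1/\delta$. Set
> $$m_j=2^{10+j}dJ,\qquad w_j=\sqrt{\frac{J-j+1}{m_j}}+\frac{2d}{m_j},\qquad W_j=\sum_{i=j+1}^Jw_i.$$
> Write $\bar X_j$ for the mean of the first $m_j$ observations of the phase.
>
> **Step 1.** Draw $U$ uniformly from $[0,1]$. Pull $a$ for $m_0$ steps. Set $j=0$ and $\Theta_0=\bar X_0$.
>
> **Step 2.** While $j<J$ and $|U-\Theta_j|\le W_j$: increase $j$ by one, extend the phase to $m_j$ steps, and set $\Theta_j=\Theta_{j-1}+\operatorname{clip}_{w_j}(\bar X_j-\bar X_{j-1})$.
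>
> **Step 3.** Return $Y=\mathbf 1\{U\le\Theta_j\}$.

Algorithm 2 ends the comparison at a coarse precision and settles close cases with a prediction from the class. Rare, long audits check the prediction at every finer scale. An audit that exposes an error removes half of the remaining hypotheses.

> **Algorithm 2: Lazy comparison with audits** (one phase, arm $a$)
>
> **Input:** $n$, and a finite $H\ge\max\{1,H(n)\}$.
>
> **Initialization (once):** Let $V$ be a $1/n$-cover of $\mathcal F$ of size at most $e^H$. Set
> $$J=\lfloor\log_2n\rfloor,\qquad I=\min\{J,\lceil\log_2(2^{17}H\log^2n)\rceil\}.$$
> The routine $\mathrm{Est}(a,j)$ pulls $a$ for $\lceil 2^{j+1}d+6\cdot4^j\log n\rceil$ new steps and returns the mean observation.
>
> **Step 1.** Let $g$ be a median of $(h(a))_{h\in V}$, or $1/2$ if $V$ is empty. Draw $U$ uniformly from $[0,1]$. For $j=1,\dots,I$, compute $e_j=\mathrm{Est}(a,j)$. At the first $j$ with $|U-e_j|>2^{-j}$, set $Y=\mathbf 1\{U\le e_j\}$ and leave the loop. If there is no such $j$, set $Y=\mathbf 1\{U\le g\}$.
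>
> **Step 2.** For each $j=I,\dots,J$, independently with probability $2^I4^{-j}$, perform an *audit*: compute $e=\mathrm{Est}(a,j)$ and delete from $V$ every $h$ with $|h(a)-e|>2\cdot 2^{-j}$.
>
> **Step 3.** Return $Y$.

### 3.1 Regret Analysis for Algorithm 1

Let $\mathcal G_{s-1}$ contain the random seeds of the base algorithm and the adversary, and everything that happens before phase $s$. The bias of the phase is
$$b_s=\mathbb P(Y_s=1\mid\mathcal G_{s-1})-f(a_s).$$
A wrapper has *cost* $\tau$ if the expected length of each phase, given $\mathcal G_{s-1}$, is at most $\tau$.

The *transcript* consists of the base algorithm's seed and $Y_1,\dots,Y_n$. Let $\mathbb E_0$ denote expectation when the base algorithm receives true $\mathrm{Bernoulli}(f(a_s))$ rewards. A wrapper is *$\gamma$-faithful* if
$$\mathbb E\,G\le3\,\mathbb E_0G+\gamma$$
for every instance, every adversary and every $[0,1]$-valued function $G$ of the transcript.

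**Lemma 1.** *Let $0<\gamma\le1/2$. Suppose that $|b_s|\le1/8$ always, and that $\sum_sb_s^2\le1/(128\log(2/\gamma))$ with probability at least $1-\gamma/2$. Then the wrapper is $\gamma$-faithful.*

**Lemma 2.** *Algorithm 1 has $|b_s|\le\delta$ and cost $O\big(d\log(1/\delta)+\sqrt{d/\delta}\big)$.*

The proof of Lemma 2 uses the symmetry between the two halves of a block of true rewards. Because of this symmetry, clipping adds no bias unless the adversary interferes, and the interference is small.

**Theorem 1.** *With $\delta=(128n\log(2/\gamma))^{-1/2}$, Algorithm 1 is $\gamma$-faithful and has cost $O\big(d\log(n/\gamma)+\sqrt d\,(n\log(2/\gamma))^{1/4}\big)$. Consequently, for every class:*

*(a) A task solvable with probability $19/20$ in $n$ pulls without delay is solvable with probability $2/3$ under SDCAF in $O(dn\log(2n)+\sqrt d\,n^{5/4})$ steps.*

*(b) If $\mathcal R_1(t)\le Bt^\alpha$ for all $t\le T$, where $B\ge1$ and $\alpha\in[0,1]$, then*
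$$\mathcal R_d(T)=O\Big(BT^\alpha\big(d+d^{2/5}T^{1/5}\big)^{1-\alpha}\log T\Big).$$

The proofs are in Appendix A.

### 3.2 Regret Analysis for Algorithm 2

A single phase of Algorithm 2 may have bias much larger than $n^{-1/2}$. However, a phase with bias $b$ halves $V$ with probability of order at least $2^Ib^2$. This controls the sum of squares that Lemma 1 requires.

**Lemma 3.** *For $n\ge n_0$, Algorithm 2 satisfies the hypotheses of Lemma 1 with $\gamma=1/n$, and has cost $O(d\log n+H\log^4n)$.*

**Theorem 2.** *(a) If $n\ge n_0$ and $H\ge\max\{1,H(n)\}$, the task in Theorem 1(a) is solvable with probability $2/3$ in $O(n(d+H)\log^4n)$ steps.*

*(b) Under the hypothesis of Theorem 1(b), if $H\ge\max\{1,H(T)\}$, then*
$$\mathcal R_d(T)=O\big(BT^\alpha(d+H)^{1-\alpha}\log^4T\big).$$

Suppose that $\mathcal F$ depends on a bounded $p$-dimensional parameter in a Lipschitz way. Then $H(T)=O(p\log T)$, so the regret exponent is preserved whatever the set of arms. The proofs are in Appendix B.

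## 4 Lower Bounds

Throughout this section $d\ge2$ and $D=d-1$. The rewards are $R_t=f(a_t)+\xi_t$, where the $\xi_t$ are i.i.d. with density
$$\varphi(x)=8\cos^2(4\pi x),\qquad |x|\le1/8.$$
In particular $R_t\ge1/8$. We first show that the adversary can spread a signal of size $\delta$ over about $d/\delta$ steps, although no reward component is delayed by more than $D$.

**Lemma 4.** *Let $0<\delta\le1/32$, $\ell=\lfloor1/(16\delta)\rfloor$ and $L=\ell D$, so that $L\ge d/(64\delta)$. Let $z_t\in[0,2\delta]$ be determined by the instance and $a_t$, with $z_t=0$ for $t\le0$. The adversary can arrange that*
$$X_t=R_t-z_t+\frac1L\sum_{v=1}^Lz_{t-v}.$$

The *probe game* has $k$ probe arms with means $1/2+\delta\sigma_i$, where $\sigma\in\{\pm1\}^k$ is hidden. Any other arms have known means. The adversary uses Lemma 4 with $z_t=\delta(1+\sigma_i)$ when $a_t$ is probe $i$, and $z_t=0$ otherwise. After $T$ steps the player lists $x^1,\dots,x^M\in\{\pm1\}^k$. It *wins* if $\max_r\langle x^r,\sigma\rangle\ge\lambda$, for a given $\lambda>0$.

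**Lemma 5.** *If $\sigma$ is uniform on $\{\pm1\}^k$, every player wins with probability at most*
$$p^*=\frac1\lambda\left(\frac{864\,\delta^{3/2}\,T}{\sqrt d}+2\sqrt{k\log(M+1)}\right).$$

Without delay, one pull of a new probe gains correlation of order $\delta$. Lemma 5 shows that under SDCAF a pull gains only order $\delta^{3/2}/\sqrt d$, however the pulls are scheduled. With $\delta\asymp k^{-1/2}$ and $\lambda\asymp\sqrt k$, the number of steps needed rises from $k$ to $\sqrt d\,k^{5/4}$.

The next lemma reduces the entropy of the hard class.

**Lemma 6.** *Let $k^{-1/2}\le\delta\le1/32$ and $M\le T$. There is a multiset $\Sigma$ of sign vectors with $\log|\Sigma|\le C(T\delta^2+\log(kT))$ such that, for $\sigma$ uniform on $\Sigma$, every player wins with probability at most $p^*+1/20$. The player may depend on $\Sigma$.*

A second construction gives the term $d$. The *needle class* has $k$ pairs of arms, each consisting of a signpost and a prize. In one hidden pair $i^*$, the signpost has mean $7/16$ and the prize has mean $1/2+\varepsilon$, with $0\le\varepsilon\le1/16$. The arms of the other pairs have mean $1/2$. Any further arms have known means in $[7/16,1/2]$.

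**Lemma 7.** *Let $T\le kD/10$ and let $i^*$ be uniform. There is an adversary against which every player identifies $i^*$ with probability at most $1/10+1/k$, and has expected regret at least $0.9\,\varepsilon(T-D)$.*

**Theorem 3.** *Let $d\ge2$.*

*(a) Let $n\ge n_0$ and $H\in[C\log n,\infty]$. There are a class with $\log|\mathcal F|\le H$ and a task that is solvable with probability $19/20$ in $n$ pulls without delay, but for which success probability $2/3$ under SDCAF requires at least*
$$c\,n\big(d+\min\{H,\sqrt d\,n^{1/4}\}\big)\quad\text{steps.}$$

*(b) Let $\alpha\in[1/2,1)$, $T\ge\max\{T_0(\alpha),2d\}$ and $H\in[C\log T,\infty]$. There is a class with $\log|\mathcal F|\le H$ such that $\mathcal R_1(t)\le C_\alpha t^\alpha\log(2t)$ for all $t$, and*
$$\mathcal R_d(T)\ge c\,T^\alpha\big(d+\min\{H,d^{2/5}T^{1/5}\}\big)^{1-\alpha}.$$

*(c) For $H=\infty$, one class depending only on $\alpha$ satisfies (b) for all such $d$ and $T$. For this class, $\mathcal R_1(T)=\tilde O(T^\alpha)$, while $\mathcal R_d(T)=\tilde\Theta(T^{(1+4\alpha)/5})$ for every fixed $d\ge2$.*

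The proofs are in Appendix C.

## 5 Conclusion and Future Work

We determined the worst-case price of SDCAF in terms of the delay, the horizon and the entropy of the class. The additive guarantee for $K$ arms does not extend to all stochastic bandits. Even so, every stochastic problem with $\sqrt T$ regret stays below the $T^{2/3}$ rate that adversarial rewards force. Both wrappers need only an upper bound on $d$, so using $\lceil\log T\rceil$ in its place preserves the exponents for every fixed unknown delay.

Our bounds are tight in the worst case over classes, and particular classes, such as $K$ unrelated arms, admit better ones. A characterization for each individual class remains open. So does a computationally efficient version of Algorithm 2, which stores a whole cover.

## Appendix A: Regret Analysis for Algorithm 1

### Proof of Lemma 1

Put $\Lambda=\log(2/\gamma)\ge1$ and $v=1/(128\Lambda)$. Let $q_s$ be the law of $Y_s$ given $\mathcal G_{s-1}$, let $p_s=\mathrm{Bernoulli}(f(a_s))$, and set $Z_s=\log(q_s(Y_s)/p_s(Y_s))$.

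Since $f(a_s)\in[1/4,3/4]$ and $|b_s|\le1/8$, we have $|Z_s|\le8|b_s|$. Bounding relative entropy by $\chi^2$ divergence gives $\mathbb E[Z_s\mid\mathcal G_{s-1}]\le6b_s^2$. By Hoeffding's lemma,
$$\exp\Big(\theta\sum_{r\le s}Z_r-(6\theta+32\theta^2)\sum_{r\le s}b_r^2\Big)$$
is a supermartingale for every $\theta>0$. Taking $\theta=2\Lambda$ gives
$$\mathbb P\Big(\sum_sZ_s>1+6v,\ \sum_sb_s^2\le v\Big)\le e^{-\theta+32\theta^2v}=\gamma/2.$$
As $e^{1+6v}<3$, we have $e^{\sum_s Z_s}\le3$ with probability at least $1-\gamma$.

The measure $e^{-\sum_s Z_s}\,d\mathbb P$ is a probability measure. Under it the seed keeps its law, and $Y_s$ has law $p_s$ given $\mathcal G_{s-1}$. Therefore
$$\mathbb E\,G\le3\,\mathbb E\big[Ge^{-\sum_s Z_s}\big]+\gamma=3\,\mathbb E_0G+\gamma.\qquad\blacksquare$$

### Proof of Lemma 2

Condition on the past and write $\mu=f(a)$. Imagine running the phase for all $m_J$ steps. This defines $\Theta_0,\dots,\Theta_J$ independently of $U$, and the actual phase is a prefix of this run. Since $|\Theta_J-\Theta_j|\le W_j$, the returned bit always equals $\mathbf 1\{U\le\Theta_J\}$.

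**Bias.** Let $\bar R_j$ be the mean of the first $m_j$ true rewards, and put
$$\Delta_j=\bar R_j-\bar R_{j-1},\qquad u_j=\sqrt{(J-j+1)/m_j}.$$
Then $m_j\Delta_j$ is the sum of the second half of these rewards minus the sum of the first half. So $\Delta_j$ is symmetric, and Hoeffding's inequality gives
$$\mathbb P(|\Delta_j|>u_j)\le2e^{-2(J-j+1)}.$$
Applying (1) to each half gives $\bar X_j-\bar X_{j-1}=\Delta_j+e_j$ with $|e_j|\le2d/m_j$.

Let $r_j(x)=x-\operatorname{clip}_{w_j}(x)$. This function is odd and 1-Lipschitz, and
$$\Theta_J=\bar X_J-\sum_{j=1}^Jr_j(\Delta_j+e_j).$$
By symmetry, $\mathbb E\,r_j(\Delta_j)=0$. Both $r_j(\Delta_j)$ and $r_j(\Delta_j+e_j)$ vanish when $|\Delta_j|\le u_j$. Hence
$$|\mathbb E\Theta_J-\mu|\le\frac d{m_J}+\sum_{j=1}^J\frac{4d}{m_j}e^{-2(J-j+1)}\le\frac d{m_J}\Big(1+\frac4{e^2-2}\Big)\le\frac\delta{512}.$$

It remains to account for values of $\Theta_J$ outside $[0,1]$. We have
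$$|\Theta_J-\bar R_0|\le W_0+\frac d{m_0}\le\frac1{32(\sqrt2-1)}+\frac3{1024}<\frac18.$$
So $\Theta_J$ leaves $[0,1]$ by at most $1/8$, and does so only if $|\bar R_0-\mu|>1/8$. That event has probability at most $2e^{-32J}\le2\delta$. Thus $|\mathbb P(Y=1)-\mathbb E\Theta_J|\le\delta/4$, and the total bias is at most $\delta$.

**Cost.** Passing from level $j$ to level $j+1$ takes $m_j$ steps and happens with probability at most $2W_j$. The expected length is therefore at most
$$m_0+2\sum_{j<J}m_jW_j\le m_0+2\sum_{i=1}^Jm_iw_i\le m_0+4dJ+2\sqrt{m_J}\sum_{r\ge0}\sqrt{(r+1)2^{-r}}.$$
Minimality of $J$ gives $J2^J\le4/\delta$. So $m_J=O(d/\delta)$ and $J=O(\log(1/\delta))$, which proves the claim. $\blacksquare$

### Proof of Theorem 1

Faithfulness and cost follow from Lemmas 1 and 2.

**(a)** Take $\gamma=1/20$ and let $G$ indicate a wrong answer. The simulation errs with probability at most $1/5$. Let $\tau$ be its cost. By Markov's inequality, cutting it off after $10n\tau$ steps adds at most $1/10$ to the error probability.

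**(b)** Take $\gamma=1/n$ and let the integer $\tau$ bound the cost. Append $\tau$ further pulls of the same arm to each phase. Lemma 2 holds after any past, so faithfulness is unaffected. Each phase now has length at least $\tau$ and conditional expected length at most $2\tau$.

Apply faithfulness to $G=\frac1n\sum_s(\sup f-f(a_s))$ and take the infimum over base algorithms. This gives
$$\mathcal R_d(T)\le2\tau\,\big(3\mathcal R_1(n)+1\big)\qquad\text{whenever }T\le n\tau.\tag{2}$$

Let $\kappa=\max\{d,d^{2/5}T^{1/5}\}$ and $n=\lceil T/\kappa\rceil$. Then $2\le n\le2T/\kappa$ and $\sqrt d\,n^{1/4}\le2\kappa$. We may therefore take $\tau=\lceil C\kappa\log T\rceil\ge\kappa$, and (2) gives $\mathcal R_d(T)=O(BT^\alpha\kappa^{1-\alpha}\log T)$. $\blacksquare$

## Appendix B: Regret Analysis for Algorithm 2

### Proof of Lemma 3

Call $\mathrm{Est}(a,j)$ *accurate* if it is within $2^{-j}$ of $f(a)$. By (1), the splitting contributes an error of at most $2^{-j-1}$. By Hoeffding's inequality, each estimate is then accurate with conditional probability at least $1-2n^{-3}$.

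**Cost.** As in Lemma 2, imagine computing all of $e_1,\dots,e_I$, so that they are independent of $U$. Level $j+1$ is reached with probability at most $2\cdot2^{-j}$. The expected lengths of Steps 1 and 2 are therefore
$$O\Big(\sum_{j\le I}(d+2^j\log n)\Big)\qquad\text{and}\qquad O\Big(\sum_{j=I}^J2^I(2^{-j}d+\log n)\Big).$$
Their sum is $O(d\log n+2^I\log^2n)=O(d\log n+H\log^4n)$.

**Bias of one phase.** Let $\mu=f(a_s)$ and $y_s=\min\{|g-\mu|,\,2^{1-I}\}$. Suppose that $e_1,\dots,e_I$ are all accurate. An exit from the loop then returns $\mathbf 1\{U\le\mu\}$. So $Y_s$ can differ from this bit only if $U$ lies between $g$ and $\mu$ and $|U-\mu|\le2^{1-I}$. It follows that
$$|b_s|\le y_s+2Jn^{-3},\tag{3}$$
which is at most $1/8$ for $n\ge n_0$.

**Sum of squares.** Call phase $s$ *bad* if $y_s>3\cdot2^{-J}$. This is determined by $\mathcal G_{s-1}$. If $I=J$, no phase is bad.

For a bad phase, choose $j\in[I,J]$ with $3\cdot2^{-j}<y_s\le6\cdot2^{-j}$. Let $\chi_s$ indicate that the audit at this level is performed. Its conditional probability is
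$$\pi_s=2^I4^{-j}\ge2^Iy_s^2/36.$$
For other phases put $\chi_s=\pi_s=0$.

With probability at least $1-2Jn^{-2}$, all audits are accurate. On this event, a member of the cover within $1/n\le2^{-J}$ of $f$ is never deleted. Also, if $\chi_s=1$ then $|g-e|>2\cdot2^{-j}$. Since $g$ is a median, that phase deletes at least half of $V$. Hence $\sum_s\chi_s\le2H$.

The process $\exp\big(\sum_{r\le s}(\pi_r/2-\chi_r)\big)$ is a supermartingale, because $1-\pi(1-1/e)\le e^{-\pi/2}$. So, with probability at least $1-(2J+1)n^{-2}\ge1-1/(2n)$,
$$\sum_s\pi_s\le4H+4\log n\le8H\log n.$$

If there are bad phases, then $I<J$ and $2^I\ge2^{17}H\log^2n$. The other phases have $y_s\le6/n$. On the same event, (3) gives
$$\sum_sb_s^2\le\frac{72}n+\frac{576}{2^{17}\log n}+\frac{8J^2}{n^5}\le\frac1{128\log(2n)}$$
for $n\ge n_0$. $\blacksquare$

### Proof of Theorem 2

By Lemmas 1 and 3, Algorithm 2 is $1/n$-faithful. Part (a) follows as in Theorem 1(a).

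For (b), put $\kappa=d+H$ and $n=\lceil T/\kappa\rceil$. If $n<n_0$, the trivial bound $\mathcal R_d(T)\le T$ suffices. Otherwise, appended pulls do not affect the bias analysis of Lemma 3, so (2) applies with $\tau=\lceil C\kappa\log^4T\rceil$. $\blacksquare$

## Appendix C: Proofs of the Lower Bounds

Each bound is an average over a prior, so it suffices to consider deterministic players.

### Proof of Lemma 4

Define
$$Z_t=\frac1L\sum_{v=1}^L\big(\ell-\lceil v/D\rceil\big)z_{t-v}\ge0,$$
and split $R_t$ as
$$R_t^{(0)}=R_t-z_t-Z_t,\qquad R_t^{(v)}=\frac{z_t}D+Z_t\mathbf 1\{v=D\}\quad(1\le v\le D).$$
The split is valid because $z_t+Z_t\le2\delta\ell\le1/8\le R_t$. It gives
$$X_t-(R_t-z_t)=Z_{t-D}-Z_t+\frac1D\sum_{v=1}^Dz_{t-v}.$$
For $v\le D$, the coefficient of $z_{t-v}$ on the right is $-(\ell-1)/L+\ell/L=1/L$. For $D<v\le L$ it is also $1/L$, since $\lceil(v-D)/D\rceil=\lceil v/D\rceil-1$. For $v>L$ it is zero. $\blacksquare$

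### Proof of Lemma 5

Let $h_{t,i}$ be the number of pulls of probe $i$ in steps $t-L,\dots,t-1$, divided by $L$. By Lemma 4,
$$X_t=\beta_t+\delta\langle h_t,\sigma\rangle+\xi_t,\tag{4}$$
where $\beta_t$ is a known function of $a_1,\dots,a_t$. Let $N_i$ be the total number of pulls of probe $i$. Then $\sum_th_{t,i}\le N_i$ and $h_{t,i}\le N_i/L$, so
$$\sum_th_{t,i}^2\le N_i^2/L.\tag{5}$$

**Step 1: one coordinate.** Fix $i$. Let $\mathcal H_t$ be generated by $X_1,\dots,X_t$ and all coordinates of $\sigma$ except $\sigma_i$. Consider the martingale $\hat\sigma_{t,i}=\mathbb E[\sigma_i\mid\mathcal H_t]$, which starts at zero.

Given $\mathcal H_{t-1}$ and $\sigma_i=\pm1$, the observation $X_t$ has a density $\varphi_\pm$. These two densities are translates of $\varphi$ at distance $2\delta h_{t,i}$. With $p=\mathbb P(\sigma_i=1\mid\mathcal H_{t-1})$, Bayes' rule gives
$$\mathbb E[(\hat\sigma_{t,i}-\hat\sigma_{t-1,i})^2\mid\mathcal H_{t-1}]=4p^2(1-p)^2\int\frac{(\varphi_+-\varphi_-)^2}{p\varphi_++(1-p)\varphi_-}\le2\int(\sqrt{\varphi_+}-\sqrt{\varphi_-})^2.$$
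Here we bounded the denominator below by $p(1-p)(\varphi_++\varphi_-)$. If $p\in\{0,1\}$, the increment is zero.

The function $\sqrt\varphi$ is absolutely continuous on $\mathbb R$, and $\int((\sqrt\varphi)')^2=16\pi^2$. So the conditional variance is at most $128\pi^2\delta^2h_{t,i}^2\le(36\delta h_{t,i})^2$.

We now use Lenglart's stopping argument. The process $V_t=\sum_{r\le t}(36\delta h_{r,i})^2$ is predictable. For $y>0$, keep only the increments at times when $V_t\le y^2$. Chebyshev's inequality for the resulting martingale gives
$$\mathbb P(|\hat\sigma_{T,i}|>y)\le\mathbb P(V_T>y^2)+\frac{\mathbb E\min\{V_T,y^2\}}{y^2}.$$
Integrating over $y$ gives $\mathbb E|\hat\sigma_{T,i}|\le3\,\mathbb E\sqrt{V_T}$. By (5) and $\sum_iN_i\le T$,
$$\sum_i\mathbb E|\hat\sigma_{T,i}|\le\frac{108\,\delta T}{\sqrt L}\le\frac{864\,\delta^{3/2}T}{\sqrt d}.\tag{6}$$

**Step 2: the list.** Add $x^0=0$ to the list and fix $\eta>0$. For $u\in\mathbb R^k$, let $\bar x(u)$ be the average of the $x^r$ with weights proportional to $e^{\eta\langle x^r,u\rangle}$. These weights have entropy at most $\log(M+1)$, so
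$$\max_{0\le r\le M}\langle x^r,\sigma\rangle\le\langle\bar x(\sigma),\sigma\rangle+\frac{\log(M+1)}\eta.$$

The derivative $\partial\bar x_i/\partial u_i$ is $\eta$ times a variance of numbers in $[-1,1]$, so it lies in $[0,\eta]$. Let $\sigma^{(i)}$ be $\sigma$ with coordinate $i$ set to zero. Then
$$\sigma_i\bar x_i(\sigma)\le\sigma_i\bar x_i(\sigma^{(i)})+\eta.$$
The variable $\bar x_i(\sigma^{(i)})$ is $\mathcal H_T$-measurable and bounded by one in absolute value. Hence $\mathbb E[\sigma_i\bar x_i(\sigma^{(i)})]\le\mathbb E|\hat\sigma_{T,i}|$.

Sum over $i$, use (6), and take $\eta=\sqrt{\log(M+1)/k}$. The nonnegative variable $\max_{0\le r\le M}\langle x^r,\sigma\rangle$ then has mean at most $\lambda p^*$. Markov's inequality completes the proof. $\blacksquare$

### Proof of Lemma 6

We choose $\Sigma$ at random and prove concentration uniformly over all possible records of a game. This covers every player at once.

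**A reference density.** On $[-1/4,1/4]$ put $\tilde q=\varphi+\delta^2$ and $q=\tilde q/(1+\delta^2/2)$. Since $\sqrt\varphi$ is Lipschitz, for $|u|\le\delta$ we have $|\varphi(\cdot-u)-\tilde q|\le C\delta\sqrt{\tilde q}$. Expanding the square gives
$$\int\frac{\varphi(x-u)^2}{q(x)}\,dx\le1+C\delta^2.\tag{7}$$

**Records.** A record $\omega$ specifies which probe, if any, is pulled at each step, a list of $M$ sign vectors, and a vector $e\in[-1/4,1/4]^T$. Define
$$\Gamma_\omega(\sigma)=\prod_{t=1}^T\frac{\varphi(e_t-\delta\langle h_t,\sigma\rangle)}{q(e_t)}.$$
For a fixed player, the residuals $e_t=X_t-\beta_t$ determine the whole record $\omega(e)$. By (4), $\Gamma_{\omega(e)}(\sigma)$ is their density with respect to $q^{\otimes T}$.

Since $|\langle h_t,\sigma\rangle|\le1$, integrating (7) one step at a time gives $\mathbb E_\sigma\Gamma_\omega(\sigma)\le e^{CT\delta^2}$ for every $\sigma$. Put $W=40e^{CT\delta^2}$ and
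$$\psi_\omega(\sigma)=\min\{\Gamma_\omega(\sigma),W\}\cdot\mathbf 1\{\text{the list in $\omega$ wins against }\sigma\}.$$
By Markov's inequality, for every player and every $\sigma$,
$$\mathbb P_\sigma(\text{win})-\frac1{40}\le\int\psi_{\omega(e)}(\sigma)\,q^{\otimes T}(de)\le\mathbb P_\sigma(\text{win}).\tag{8}$$

**Uniform concentration.** The family $\{\psi_\omega\}$ does not depend on the player. The discrete part of $\omega$ takes at most $(k+1)^T2^{kM}$ values. Each factor of $\Gamma_\omega$ is bounded by $C/\delta^2\le Ck$ and is $Ck^2$-Lipschitz in $e_t$. So $\psi_\omega(\sigma)$ is $(Ck)^{CT}$-Lipschitz in $e$, uniformly in $\sigma$. A grid for $e$ gives a $1/200$-net of the family, in the supremum norm over $\sigma$, of size at most $\exp(C(kT)^2)$.

Let $\Sigma$ consist of $\lceil C'W^2(kT)^2\rceil$ independent uniform sign vectors, where $C'$ is a large constant. By Hoeffding's inequality and a union bound over the net, there is a choice of $\Sigma$ on which the average of every $\psi_\omega$ is within $1/40$ of its average on the cube.

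Integrate this comparison against $q^{\otimes T}$ and use both sides of (8). The winning probability on $\Sigma$ exceeds that on the cube by at most $1/20$. Lemma 5 completes the proof. $\blacksquare$

### Proof of Lemma 7

Let $z_t=f(a_t)-1/2$ if step $t$ is one of the first $D$ pulls of pair $i^*$, and $z_t=0$ otherwise. Put $Z_t=\frac1D\sum_{r<t}z_r$. Both $|z_t|$ and $|Z_t|$ are at most $1/16$. The adversary uses
$$R_t^{(0)}=R_t-z_t-Z_t-\frac18,\qquad R_t^{(v)}=\frac{1/16+z_t}D+\Big(\frac1{16}+Z_t\Big)\mathbf 1\{v=D\}\quad(1\le v\le D).$$
This is valid because $R_t\ge5/16$.

Since $Z_t=Z_{t-D}+\frac1D\sum_{v=1}^Dz_{t-v}$, the observation $X_t$ equals $R_t-z_t$ plus a number depending only on $t$. Consider the *null run*, which has the same noise and the same offsets, but in which all pairs have mean $1/2$. The real run agrees with it until pair $i^*$ is pulled for the $(D+1)$-st time.

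The null run is independent of $i^*$, and it pulls at most $T/D\le k/10$ pairs more than $D$ times. So with probability at least $9/10$ the two runs agree throughout, and the true prize is pulled at most $D$ times. The answer in the null run is correct with probability at most $1/k$. Every arm other than the true prize has gap at least $\varepsilon$. Both claims follow. $\blacksquare$

### Proof of Theorem 3

In (a) and (b) we treat the term $d$ and the minimum separately, and choose the class that gives the larger bound.

Without delay we use the following *single pass*. Pull each probe once, and set $x_i=1$ with probability equal to the observed reward, and $x_i=-1$ otherwise. The variables $x_i\sigma_i$ are independent with mean $2\delta$. By Hoeffding's inequality,
$$\mathbb P(\langle x,\sigma\rangle<\delta k)\le e^{-\delta^2k/2}.\tag{9}$$

**Part (a), the term $d$.** Median elimination [14] finds an $\eta$-optimal arm among $k$ arms with rewards in $[0,1]$, with probability $1-\gamma$, in $O(k\eta^{-2}\log(1/\gamma))$ pulls. Apply it to one minus the signpost rewards in the needle class with $k=\lfloor cn\rfloor$. It identifies $i^*$ with probability $19/20$ in at most $n$ pulls. By Lemma 7, this task needs $\Omega(dn)$ steps under SDCAF.

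**Part (a), the minimum.** Take the probe game with
$$k=n,\qquad\delta=4/\sqrt n,\qquad\lambda=\delta k=4\sqrt n,\qquad M=1.$$
The task is to win. By (9), a single pass fails with probability at most $e^{-8}$.

Let $T=\lfloor cn\min\{H,\sqrt d\,n^{1/4}\}\rfloor$. For small $c$,
$$p^*\le\frac{6912c+2\sqrt{\log2}}4\le\frac12.$$
Restrict $\sigma$ to the multiset $\Sigma$ of Lemma 6. Every player then wins with average probability at most $11/20<2/3$. Finally, $T\delta^2\le16cH$ and $\log(kT)\le2\log n+\log H$. So $\log|\Sigma|\le H$ when $c$ is small and $H\ge C\log n$ with $C$ large.

**Part (b), the term $d$.** Both classes in part (b) include an *idle* arm of mean $1/2$. Take the needle class with $\varepsilon=k^{\alpha-1}/16$.

Consider a horizon $t$ without delay. If $t<k$, the idle arm has regret $\varepsilon t\le t^\alpha$. If $t\ge k$, pull each signpost $C\log(2t)$ times, which identifies $i^*$ with error probability at most $1/t$, and then play its prize. The regret is
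$$O\big((k\varepsilon+1)\log(2t)\big)=O(t^\alpha\log(2t)).$$
Here and below, a strategy simply stops if the horizon ends during exploration.

Now let $k$ be the power of two in $[10T/D,20T/D)$. Then $\log k\le H$, and Lemma 7 gives $\mathcal R_d(T)\ge cT^\alpha d^{1-\alpha}$.

**Part (b), the minimum.** Take $k$ probes with
$$\delta=8\sqrt{\frac{\log k}k},\qquad\lambda=\delta k,\qquad\varepsilon=2\delta k^{\alpha-1/2}\ge2\delta.$$
Assume $k\ge k_0(\alpha)$, so that $\varepsilon\le1/16$. For each $x\in\{\pm1\}^k$ add a *target* arm with mean
$$\frac12+\varepsilon\,\mathbf 1\{\langle x,\sigma\rangle\ge\lambda\}.$$
The target $x=\sigma$ has the optimal mean $1/2+\varepsilon$.

Without delay, there are three ranges of the horizon $t$.

- If $t<k$, play the idle arm. The regret is $16t^\alpha(t/k)^{1-\alpha}\sqrt{\log k}\le C_\alpha t^\alpha\log(2t)$.
- If $k\le t\le k^8$, make a single pass and then play target $x$. By (9), this target is suboptimal with probability at most $k^{-32}\le1/t$. The regret is at most $2\varepsilon k+1=32k^\alpha\sqrt{\log k}+1$.
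- If $t>k^8$, learn $\sigma$ with error probability at most $1/t$, and then play that target. Learning takes $O(k\delta^{-2}\log t)=O(t^{1/4}\log t)$ pulls.

So $\mathcal R_1(t)\le C_\alpha t^\alpha\log(2t)$ for all $t$. The same holds for every subclass.

For the lower bound, put $\kappa=\min\{H,d^{2/5}T^{1/5}\}\in[1,T^{3/5}]$. Let $k$ be the least power of two with
$$k\ge C_1(T/\kappa)\log T,$$
where $C_1$ is a large constant. For $T\ge T_0(\alpha)$ we have $k\ge k_0(\alpha)$ and $T^{2/5}\le k\le T^2$.

Take $M=T$. Since $T+1\le k^3$, we have $2\sqrt{k\log(T+1)}\le7\lambda/16$. Since $k\ge C_1(T/\sqrt d)^{4/5}\log T$, we also have
$$\frac{864\,\delta^{3/2}T}{\lambda\sqrt d}=\frac{864\sqrt8\,(\log k)^{1/4}\,T}{\sqrt d\,k^{5/4}}\le\frac1{16}.$$
Hence $p^*\le1/2$. Restrict $\sigma$ to the multiset $\Sigma$ of Lemma 6. We have $T\delta^2\le128H/C_1$ and $\log(kT)\le3\log T$, so $\log|\Sigma|\le H$.

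Let the adversary smooth the probes as in the probe game. Given a bandit player, run it with all target means set to $1/2$. List the targets it pulls, padding the list arbitrarily to length $T$. This is a player in the probe game, so with probability at least $9/20$ its list contains no optimal target.

On that event, the real run with the same noise is identical to this one. Every arm pulled then has gap at least $\varepsilon-\delta\ge\varepsilon/2$. Therefore
$$\mathcal R_d(T)\ge\frac9{40}\,\varepsilon T\ge c\,T^\alpha\kappa^{1-\alpha}(\log T)^{\alpha-1/2}\ge c\,T^\alpha\kappa^{1-\alpha}.$$

**Part (c).** Form blocks on disjoint sets of arms. There is one needle block for every power of two $k\ge2$, and one probe block, with all sign vectors, for every power of two $k\ge k_0(\alpha)$. Their parameters are as in (b) and depend only on $k$ and $\alpha$.

Give each block a *flag* arm. A member of the class selects one block and one mean function in it. The flag of that block has mean $7/16$, and all remaining arms have mean $1/2$.

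Both lower bounds in (b) still apply, because once the block is fixed the added arms have known means in $[7/16,1/2]$.

Without delay and with horizon $t$, pull the flag of each block with $k\le t$ for $C\log(2t)$ steps. This classifies these $O(\log(2t))$ flags with error probability at most $1/t$. If one is low, follow the strategy for its block. Otherwise play the idle arm, as prescribed when $k>t$. The extra regret is $O(\log^2(2t))$, so $\mathcal R_1(t)\le C_\alpha t^\alpha\log(2t)$.

For fixed $d$, Theorem 1(b) gives the matching upper bound $\tilde O(T^{(1+4\alpha)/5})$. $\blacksquare$
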